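# Lattice Alignment Decides Convergence in Locally Private Distributed Optimization with Dynamic Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding messages at random to a shrinking lattice makes distributed online optimization locally differentially private over an infinite horizon, and lets every agent choose its own lattice. This paper asks whether it matters how the chosen lattices fit together. For the algorithm of Zhang, Kui, Ma and Wu, we show that their arithmetic relation decides convergence. We identify an explicit exponent $\beta$ such that the algorithm converges almost surely if $\beta>0$, and almost surely fails to converge if $\beta<0$ and the origin is not optimal. At a nondegenerate optimum, $\beta$ is also the exact exponent of the mean-square error. Quantization stepsizes with constant rational ratios may decay with any positive exponent, whereas one irrational ratio, or one agent adopting a finer quantizer, can destroy convergence. Finally, if each agent rounds its stepsize up to a power of two, convergence holds for all decay exponents and the privacy bound is preserved.

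## 1. Introduction

Agents that learn from streaming data over a network must limit both the size of their messages and what those messages disclose. Random quantization can serve both purposes, as shown by Wang and Başar [2]. Zhang, Kui, Ma and Wu [1] recently obtained local differential privacy (LDP) over infinitely many iterations in this way. They use a gradient-tracking recursion, studied with additive noise in [3], in which agent $i$ rounds its messages to a lattice of spacing $d_0^it^{-\varsigma^i}$. With an iteration stepsize of order $t^{-\nu}$, they establish almost sure convergence for $1/2<\varsigma^i<\nu<1$. Each agent selects $d_0^i$ and $\varsigma^i$ to suit its own privacy needs.

Direct quantization of states on a fixed lattice is known to leave an error floor [4, 5]. The usual remedies change the recursion, by weakening the consensus weights [6, 7] or by transmitting differences or residues [4, 5, 8]. Analyses such as [1, 6, 7, 9] describe the quantizer through an upper bound on its variance. Such a bound does not depend on where the lattice points lie.

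Two earlier results show that their location can matter. Average consensus with random rounding to one fixed lattice settles at a lattice point, where the noise disappears [10, 11]. On a single machine, gradient descent with stepsize $\lambda$ and weights stored on a lattice of spacing $d$ has rounding variance $O(d\lambda)$ [12, Lemma 1]. Both results involve a single lattice. The freedom offered in [1] therefore raises a question that, to our knowledge, has not been asked: *when agents choose different lattices, does convergence depend on how those lattices fit together?*

We show that it does. The contributions are the following.

1) Whereas [1] gives a sufficient condition, we determine the convergence region throughout $0<\varsigma^i<\nu<1$, apart from its boundary. It is governed by two lattices: the coarsest one, and the coarsest one that is not aligned with it. The negative result covers every irrational ratio, with no Diophantine assumption.

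2) We find the exact exponent of the mean-square error. It is strictly better than the exponent $2\min_i\varsigma^i-\nu$ given by the worst-case variance, unless two lattices with the smallest exponent have an irrational ratio.

3) We remove the cost of misalignment by rounding each stepsize up to a power of two. This needs no coordination and no change to the recursion, and it gives error $O(t^{-\min_i\varsigma^i})$ under the same privacy bound.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|y\|_\Delta$ for the distance from $y\in\mathbb R$ to $\Delta\mathbb Z$, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are deterministic and independent of time. They may depend on the problem, the parameters, the initial states and $p$. The letter $c$ denotes positive constants of this kind.

## 2. Problem Formulation and Preliminaries

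### 2.1 Distributed Online Stochastic Optimization

A network of $m\ge2$ agents is to solve
$$\min_{\theta\in\mathbb R^n}F(\theta)=\frac1m\sum_{i=1}^mf_i(\theta),\qquad f_i(\theta)=\mathbb E_{x\sim\Phi^i}\,l_i(\theta,x).\tag{1}$$
At time $t\ge1$, agent $i$ knows $f_t^i=\frac1t\sum_{k=1}^tl_i(\cdot,x_k^i)$. Our time index is that of [1] shifted by one.

**Assumption 1.** $F$ is convex, and its set of minimizers $\Theta^*$ is nonempty and bounded.

**Assumption 2.** For each $i$, the data $x_k^i$ are i.i.d. with law $\Phi^i$, and $\mathbb E\nabla l_i(\theta,x_k^i)=\nabla f_i(\theta)$. The gradients $\nabla l_i$ are uniformly bounded and uniformly Lipschitz in $\theta$.

We use two classical inequalities. Here $\mathbb E_s$ denotes conditional expectation given the $s$th member of a filtration, and sums run over a finite time interval.

**Lemma 1 (Garsia [13]; Burkholder [14]).** Let $p\ge1$.

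(i) If $V_s\ge0$ is adapted, $G\ge0$, and $\mathbb E_k\sum_{s\ge k}V_s\le\mathbb E_kG$ for all $k$, then $\|\sum_sV_s\|_{L^p}\le p\|G\|_{L^p}$.

(ii) If $\eta_s$ are martingale differences with $\mathbb E_s\eta_s=0$ and $|\eta_s|\le b$, then
$$\Big\|\max_k\Big|\sum_{s<k}\eta_s\Big|\Big\|_{L^{2p}}\lesssim\Big\|\sum_s\mathbb E_s\eta_s^2\Big\|_{L^p}^{1/2}+b.$$

### 2.2 Local Differential Privacy

**Definition 1.** Agent $i$ has $(0,\delta^i)$-LDP if replacing one of its data points changes the law of its entire output sequence by at most $\delta^i$ in total variation, however the other agents respond to its messages.

### 2.3 Dynamic Stochastic Quantizer

For $y=k\Delta+z$ with $k\in\mathbb Z$ and $0\le z<\Delta$, define
$$Q_\Delta(y)=\Delta\lfloor y/\Delta+U\rfloor,\qquad \phi_\Delta(y)=z(\Delta-z),\tag{2}$$
where $U$ is uniform on $[0,1)$. This is the unbiased quantizer of [1]. Every coordinate of every quantized vector uses an independent $U$.

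**Lemma 2.** (i) $Q_\Delta(y)$ has variance $\phi_\Delta(y)$, and $\|y\|_\Delta\le\mathbb E|Q_\Delta(y)-y|=2\phi_\Delta(y)/\Delta$.

(ii) The function $y^2+\phi_\Delta(y)$ is the piecewise linear interpolant of $y^2$ on $\Delta\mathbb Z$. Hence $\phi_{\Delta/2}\le\phi_\Delta$. Moreover, $\phi$ is locally Lipschitz, with $|\partial_y\phi|\le\Delta$ and $|\partial_\Delta\phi|\le\Delta+|y|$.

(iii) Every square-integrable random variable $Y$ satisfies
$$\mathbb E|Y-\mathbb EY|\le\frac4\Delta\big(\mathbb E\phi_\Delta(Y)+\operatorname{Var}Y\big).$$

**Proof.** Parts (i) and (ii) follow from (2) and $\phi_\Delta(y)=\Delta^2\phi_1(y/\Delta)$. Considering separately whether $|y-y'|\le\Delta/2$ gives
$$|y-y'|\le\|y\|_\Delta+\|y'\|_\Delta+2(y-y')^2/\Delta.$$
Apply this to $Y$ and an independent copy, and use (i) and Jensen's inequality, to obtain (iii). ∎

## 3. Private Distributed Optimization with Agent-Specific Lattices

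Communication is described by two $m\times m$ matrices $R$ and $C$.

**Assumption 3.** The matrices $A=I+R$ and $B=I+C$ are irreducible with positive diagonals. $A$ is row stochastic and $B$ is column stochastic. The vector $v$ defined by $Bv=v$ and $\mathbf 1^Tv=m$ has rational entries.

**Remark 1.** The last condition holds if the weights in $C$ are rational or balanced. Irreducibility is stronger than the spanning-tree condition stated in [1]. For $A$, it is needed to keep the denominators in (3) away from zero.

**Algorithm 1 [1].** Let $\lambda_t=\lambda_0t^{-\nu}$ with $\lambda_0>0$. Fix any $\theta_1^i,\psi_1^i\in\mathbb R^n$, and let $z_1^i$ be the $i$th basis vector of $\mathbb R^m$. At time $t$, agent $j$ quantizes $\psi_t^j$ and $\theta_t^j$ once and sends the results to its neighbors. The updates are
$$\begin{aligned}
\psi_{t+1}^i&=B_{ii}\psi_t^i+\sum_{j\ne i}B_{ij}Q_{d_t^j}(\psi_t^j)+\lambda_t\nabla f_t^i(\theta_t^i),\\
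\theta_{t+1}^i&=A_{ii}\theta_t^i+\sum_{j\ne i}A_{ij}Q_{d_t^j}(\theta_t^j)-\frac{\psi_{t+1}^i-\psi_t^i}{m[z_t^i]_i},\\
z_{t+1}^i&=\sum_jA_{ij}z_t^j .
\end{aligned}\tag{3}$$

Let $d_0^i>0$ and $0<\varsigma^i<\nu<1$, and label the agents so that $\varsigma^1$ is the smallest exponent. We consider the power schedule of [1] and its dyadic version:
$$\text{(P)}\quad d_t^i=d_0^it^{-\varsigma^i},\qquad\qquad\text{(D)}\quad d_t^i=2^{\lceil\log_2(d_0^it^{-\varsigma^i})\rceil}.$$

**Definition 2 (Alignment).** Under (P), agent $j$ is *aligned* if $\varsigma^j=\varsigma^1$ and $d_0^j/d_0^1$ is rational. Under (D), every agent is aligned. Let $\varsigma^*$ be the smallest exponent of an unaligned agent, with $\varsigma^*=\nu$ if there is none, and put
$$\beta=\varsigma^1+\varsigma^*-\nu.\tag{4}$$

If several agents share the smallest exponent, $\beta$ does not depend on which is labelled 1.

### 3.1 Convergence Analysis

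**Theorem 1.** Under Assumptions 1–3 and either schedule, the following hold for every agent $i$.

a) If $\beta>0$, then $\operatorname{dist}(\theta_t^i,\Theta^*)\to0$ almost surely.

b) If $\beta<0$ and $0\notin\Theta^*$, then $\mathbb P\big(\operatorname{dist}(\theta_t^i,\Theta^*)\to0\big)=0$.

**Theorem 2.** Suppose in addition that $\beta>0$, that $\Theta^*=\{\theta^*\}$, and that $F(\theta)-F(\theta^*)\ge c_0|\theta-\theta^*|^2$ near $\theta^*$ for some $c_0>0$. Then the following hold for every agent $i$.

a) $\mathbb E|\theta_t^i-\theta^*|^2=O(t^{-\beta})$.

b) If some agent is unaligned and $\theta^*\ne0$, then $\limsup_t\,t^\beta(\log t)\,\mathbb E|\theta_t^i-\theta^*|^2>0$.

c) If all agents are aligned and $\nabla f_j(\theta^*)\ne0$ for some $j$, then $\limsup_t\,t^\beta\,\mathbb E|\theta_t^i-\theta^*|^2>0$.

**Proof.** Both theorems are proved in the Appendix.

**Remark 2.** A point shared by all lattices is transmitted without error, and rounding never carries a value across it. Aligned lattices have many shared points, which suppress the noise. An unaligned agent $j$ instead disturbs agent 1 by about $d_t^j$. This triggers jumps of size $d_t^1$ with probability about $d_t^j/d_t^1$, so the effective variance is the product $d_t^1d_t^j$. Dividing by $\lambda_t$ explains (4).

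**Remark 3.** The origin is exceptional because it lies in every lattice. If all sample gradients vanish there and all states start there, nothing ever moves. The boundary case $\beta=0$ is not settled here.

### 3.2 Privacy Analysis

The sensitivity argument of [1, Theorem 2] extends to the larger parameter range and to schedule (D). We include it for completeness.

**Proposition 1.** Under Assumptions 2 and 3 and either schedule, agent $i$ has $(0,\delta^i)$-LDP with
$$\delta^i\le\frac{K_i}{d_0^i}\sum_{t\ge1}t^{-1-\nu+\varsigma^i}<\infty,\tag{5}$$
where $K_i$ does not depend on the quantization stepsizes.

**Proof.** Couple two runs on adjacent datasets by using the same random numbers. Until the outputs of agent $i$ first differ, it receives the same messages in both runs. During this period, the differences $a_t=|\psi_t^i-\psi_t'^i|$ and $b_t=|\theta_t^i-\theta_t'^i|$ satisfy
$$a_{t+1}\le\gamma a_t+K\lambda_t(b_t+1/t),\qquad b_{t+1}\le\gamma b_t+K(a_t+a_{t+1}),$$
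where $\gamma=\max(A_{ii},B_{ii})<1$ and $K$ is a constant. For $N=4K/(1-\gamma)$, it follows that
$$b_{t+1}+Na_{t+1}\le\Big(\frac{1+\gamma}2+O(\lambda_t)\Big)(b_t+Na_t)+O(\lambda_t/t).$$
Thus $a_t+b_t=O(t^{-1-\nu})$. With a shared $U$, the values $Q_\Delta(y)$ and $Q_\Delta(y')$ differ with probability at most $|y-y'|/\Delta$. A union bound and $d_t^i\ge d_0^it^{-\varsigma^i}$ give (5). ∎

**Remark 4.** Passing from (P) to (D) keeps the bound (5) and raises $\beta$ by $\nu-\varsigma^*$, to $\varsigma^1$. Every agent may therefore choose any exponent in $(0,\nu)$ and any privacy level $\delta^i>0$ without endangering convergence.

## 4. Numerical Examples

The table evaluates (4); it does not report simulations. The first row uses the stepsizes of the logistic regression experiment in [1]. The other rows concern two agents.

| $\nu$ | Quantization stepsizes | $2\varsigma^1-\nu$ | $\beta$ under (P) | $\beta$ under (D) |
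|---|---|---|---|---|
| 0.71 | $\varsigma^i=0.6+0.01i$ | 0.51 | 0.52 | 0.61 |
| 0.9 | $t^{-0.4}$ and $t^{-0.4}$ | −0.1 | 0.4 | 0.4 |
| 0.9 | $t^{-0.4}$ and $0.7\,t^{-0.4}$ | −0.1 | 0.4 | 0.4 |
| 0.9 | $t^{-0.4}$ and $t^{-0.4}/\sqrt2$ | −0.1 | −0.1 | 0.4 |
| 0.9 | $t^{-0.4}$ and $t^{-0.45}$ | −0.1 | −0.05 | 0.4 |
| 0.9 | $t^{-0.4}$ and $t^{-0.7}$ | −0.1 | 0.2 | 0.4 |

In rows 4 and 5, the second agent uses a finer quantizer than in row 2, and convergence is lost. The contrast between rows 3 and 4 is asymptotic: the constant in Theorem 2a depends on the numerators and denominators of the ratios.

## 5. Conclusion

When agents obtain privacy from individually chosen lattices, the arithmetic relation between those lattices determines both convergence and its rate. Dyadic stepsizes remove the loss caused by misalignment while preserving the privacy bound. The case $\beta=0$ and the logarithmic gap in Theorem 2b remain open.

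## Appendix

The proof has six steps. Steps I–III estimate the rounding errors, and Step IV derives the upper bounds. Step V limits the time that the iterates can spend in an interval, and Step VI derives the lower bounds.

Put $d_t=d_t^1$ and $\omega_t=t^{-\varsigma^*}$. Then
$$\lambda_t\lesssim\omega_t\lesssim d_t,\qquad d_t^i\lesssim d_t,\qquad d_t\omega_t/\lambda_t\asymp t^{-\beta},\qquad\beta\le\varsigma^1.$$
Each of these sequences varies by a bounded factor on $[t,2t]$. Let $\mathbb E_t$ condition on *all* data and on the roundings before time $t$.

In Steps I–III and V we fix one coordinate of $\mathbb R^n$. Thus $\theta_t$, $\psi_t$ and $g_t=(\nabla f_t^i(\theta_t^i))_i$ become vectors in $\mathbb R^m$.

### Step I: Linear estimates

Let $\xi_t$ and $\zeta_t$ be the rounding errors of $\psi_t$ and $\theta_t$. Their entries are conditionally independent and centered. Set
$$e_t=|\xi_t|+|\zeta_t|,\qquad V_t^\psi=\mathbb E_t|\xi_t|^2,\qquad V_t^\theta=\mathbb E_t|\zeta_t|^2,\qquad V_t=V_t^\psi+V_t^\theta.$$
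Writing $A_\circ,B_\circ$ for the off-diagonal parts of $A,B$, we have
$$\psi_{t+1}=B\psi_t+B_\circ\xi_t+\lambda_tg_t,\qquad\theta_{t+1}=A\theta_t+A_\circ\zeta_t-Z_t(\psi_{t+1}-\psi_t).\tag{6}$$
Here $Z_t=\operatorname{diag}\big(m(A^{t-1})_{ii}\big)^{-1}$ is deterministic. It tends geometrically to $\operatorname{diag}(u)^{-1}$, where $u^TA=u^T$ and $u^T\mathbf 1=m$. Both $u$ and $v$ are positive.

Fix $\theta^*\in\Theta^*$ and put $g^*=(\nabla f_i(\theta^*))_i$. Since $\mathbf 1^Tg^*=0$, there is a vector $\kappa$ with $C\kappa=-g^*$ and $\mathbf 1^T\kappa=0$. Define
$$\bar\theta_t=u^T\theta_t/m,\qquad\bar\psi_t=\mathbf 1^T\psi_t/m,\qquad\bar g_t=\mathbf 1^Tg_t/m,$$
$$\tilde\theta_t=\theta_t-\mathbf 1\bar\theta_t,\qquad y_t=\psi_t-v\bar\psi_t-\lambda_t\kappa,\qquad r_t=\lambda_t(|g_t-g^*|+1/t).$$
Note that $r_t\lesssim\lambda_t$. Substitution in (6) gives
$$\psi_{t+1}-\psi_t=Cy_t+O(|\xi_t|+r_t),\tag{7}$$
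as well as
$$y_{t+1}=(B-v\mathbf 1^T/m)y_t+O(|\xi_t|+r_t),\qquad\tilde\theta_{t+1}=(A-\mathbf 1u^T/m)\tilde\theta_t+O(|y_t|+e_t+r_t).$$
Both matrices have spectral radius below one. Hence $|y_t|+|\tilde\theta_t|\lesssim d_t$, and the increments of $\psi_t$ and $\theta_t$ are $O(d_t)$. Restarting the recursions at any $k\le t$ gives, for some $\gamma<1$,
$$\begin{aligned}
|y_t|&\lesssim\gamma^{t-k}d_k+\sum_{s=k}^{t-1}\gamma^{t-s}(|\xi_s|+r_s),\\
|\tilde\theta_t|&\lesssim\gamma^{t-k}d_k+\sum_{s=k}^{t-1}\gamma^{t-s}(e_s+r_s).
\end{aligned}\tag{8}$$
Averaging (6), and increasing $\gamma$ if necessary, we obtain
$$\bar\theta_{t+1}=\bar\theta_t+\eta_t-\lambda_t\bar g_t+O(\gamma^t),\qquad\eta_t=\frac1m\sum_j\big(u_j|R_{jj}|\zeta_t^j-|C_{jj}|\xi_t^j\big).\tag{9}$$
Here $\mathbb E_t\eta_t=0$ and $\mathbb E_t\eta_t^2\asymp V_t$. Also, $\bar\theta_{t+1}-\bar\theta_t-\eta_t=O(r_t)$. Similarly, the increment of $\bar\psi_t$ is $O(\lambda_t)$ plus a martingale difference of conditional variance $O(V_t)$.

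All iterates at time $t$ lie in a deterministic ball of radius $O(t)$ containing $\theta^*$. Let $S_t$ be the supremum of $\max_i|\nabla f_t^i-\nabla f_i|$ on this ball. Hoeffding's inequality on a $1/t$-net with $O(t^{2n})$ points gives
$$\|S_t\|_{L^p}\lesssim\sqrt{\log(2t)/t}.\tag{10}$$

### Step II: The coarsest agent amplifies every rounding error

**Lemma 3.** For all $t$,
$$\mathbb E_t|\xi_t|\lesssim\sum_{s=t}^{t+m}\mathbb E_t\big[V_s^\psi/d_t+r_s\big],\qquad\mathbb E_te_t\lesssim\sum_{s=t}^{t+m}\mathbb E_t\big[V_s/d_t+r_s\big].$$

**Proof.** By (6), $Y=\psi_{t+m}^1$ is the sum of four terms:

- a quantity known at time $t$;
- the sum $\sum_j(B^{m-1}B_\circ)_{1j}\,\xi_t^j$;
- a linear combination of the $\xi_s$, $t<s<t+m$, with bounded deterministic coefficients;
- a remainder $O(\sum_{s=t}^{t+m}r_s)$.

Every coefficient in the second term is positive, because $B^{m-1}$ is positive and no column of $B_\circ$ vanishes.

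Let $\chi=\sum_j(\operatorname{sgn}\xi_t^j-\mathbb E_t\operatorname{sgn}\xi_t^j)$. It is bounded, centered, and uncorrelated with later errors, and $\mathbb E_t[\chi\xi_t^j]=\mathbb E_t|\xi_t^j|$. Computing $\mathbb E_t[\chi Y]$ therefore gives
$$\mathbb E_t|\xi_t|\lesssim\mathbb E_t|Y-\mathbb E_tY|+\sum_{s=t}^{t+m}\mathbb E_tr_s.$$
Apply Lemma 2(iii) conditionally, with $\Delta=d_{t+m}$. We have $\phi_\Delta(Y)\le V_{t+m}^\psi$, and the conditional variance of $Y$ is $O(\sum_s\mathbb E_t[V_s^\psi+r_s^2])$. Since $r_s\lesssim d_t$, the first bound follows.

For $\zeta_t$, repeat the argument with $Y=\theta_{t+m}^1$, the matrix $A^{m-1}A_\circ$, and $\chi$ built from $\zeta_t$. Now $Y$ also contains linear terms in $\xi_s$, $s\ge t$. These are uncorrelated with $\chi$, and their variance is covered by $V_s$. ∎

### Step III: The total rounding variance

Let $W$ be a row-stochastic matrix with stationary probability vector $\pi$. Define
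$$\Lambda_D(x)=\sum_i\pi_i\big[(x_i-\pi^Tx)^2+\phi_D(x_i)\big].$$

**Lemma 4.** Let $q_j=Q_{\Delta_j}(x_j)$ be independent, with $\Delta_j\le D$, and let $x_i'=W_{ii}x_i+\sum_{j\ne i}W_{ij}q_j$. With the convention $\max\emptyset=0$,
$$\mathbb E\Lambda_D(x')\le\Lambda_D(x)-\sum_j\pi_j^2(1-W_{jj})^2\phi_{\Delta_j}(x_j)+D\max\{\Delta_j:D/\Delta_j\notin\mathbb N\}.$$

**Proof.** Put $P(y)=y^2+\phi_D(y)$, so that $\Lambda_D(x)=\sum_i\pi_iP(x_i)-(\pi^Tx)^2$. Since $P$ is convex,
$$\sum_i\pi_iP(x_i')\le\sum_j\pi_jP(x_j)+\sum_j\pi_j(1-W_{jj})\big(P(q_j)-P(x_j)\big).$$
If $D/\Delta_j$ is an integer, then $P$ is affine on each cell of $\Delta_j\mathbb Z$, and $\mathbb EP(q_j)=P(x_j)$. Otherwise its slope varies by at most $2D$ on a cell, and $\mathbb EP(q_j)-P(x_j)\le D\Delta_j/2$. Finally, $\pi^Tx'=\pi^Tx+\sum_j\pi_j(1-W_{jj})(q_j-x_j)$. Its variance supplies the negative term. ∎

Choose an integer $M$ such that, for all $t$, the number $D_t=Md_t$ is at least $d_t^j$ and $d_t^j/v_j$ for every $j$, and is an integer multiple of both for every aligned $j$. This is possible because $v$ is rational. Under (D), we also use that the ratios $d_t/d_t^j$ are powers of two bounded away from zero. Unaligned agents have $d_t^j\lesssim\omega_t$.

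Apply Lemma 4 with $D=D_t$ in two ways:

- to $x=\theta_t$, with $W=A$, $\pi=u/m$ and $\Delta_j=d_t^j$;
- to $x=\operatorname{diag}(v)^{-1}\psi_t$, with $W=\operatorname{diag}(v)^{-1}B\operatorname{diag}(v)$, $\pi=v/m$ and $\Delta_j=d_t^j/v_j$.

Call the resulting potentials $\Lambda_t^\theta$ and $\Lambda_t^\psi$. The entries of each $x$ differ from one another by $O(d_t)$, so both potentials are nonnegative and $O(d_t^2)$. Adding a vector $b=O(d_t)$ to $x'$ changes its potential by $O(d_t|b|)$.

Let $X_t=1+\max_{s\le t}(|\bar\theta_s|+|\bar\psi_s|)$. By Lemma 2(ii), replacing $D_t$ by $D_{t+1}$ increases a potential by $O(d_tX_t/t)$ under (P), and does not increase it under (D). Consequently,
$$\begin{aligned}
cV_t^\psi&\le\Lambda_t^\psi-\mathbb E_t\Lambda_{t+1}^\psi+O\big(d_t(\omega_t+X_t/t)\big),\\
cV_t^\theta&\le\Lambda_t^\theta-\mathbb E_t\Lambda_{t+1}^\theta+O\big(d_t(\omega_t+X_t/t+\mathbb E_t|\psi_{t+1}-\psi_t|)\big).
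\end{aligned}\tag{11}$$

Fix $t\le k<t'\le2t$ and put $G=d_t^2+(t'-t)d_t(\omega_t+X_{t'}/t)$. In this paragraph, sums run over $k\le s<t'$. The first line of (11) telescopes to $\mathbb E_k\sum V_s^\psi\lesssim\mathbb E_kG$. By (7), (8) and Lemma 3,
$$d_t\,\mathbb E_k\sum|\psi_{s+1}-\psi_s|\lesssim d_t^2+d_t\,\mathbb E_k\sum(|\xi_s|+\lambda_s)\lesssim\mathbb E_kG.$$
Here the terms of Lemma 3 with index at least $t'$ contribute only $O(d_t^2)$. The second line of (11) now gives $\mathbb E_k\sum V_s\lesssim\mathbb E_kG$.

By Lemma 1(i), $\|\sum_{s=t}^{t'-1}V_s\|_{L^p}\lesssim\|G\|_{L^p}$. It remains to bound $X_t$. Put $a_j=\|X_{2^j}\|_{L^{2p}}$ and $b_j=2^j\omega_{2^j}$. Applying Lemma 1(ii) to $\bar\theta$ and $\bar\psi$ on $[2^j,2^{j+1}]$ gives
$$a_{j+1}\le a_j+O\big(b_j+\sqrt{a_{j+1}}\big).$$
The sequence $a_j$ is nondecreasing and $b_j$ grows geometrically. Summation yields $a_j\lesssim b_j+j\sqrt{a_j}$, and hence $a_j\lesssim b_j+j^2\lesssim b_j$. We conclude that
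$$\Big\|\sum_{s=t}^{t'-1}V_s\Big\|_{L^p}\lesssim d_t^2+(t'-t)d_t\omega_t\qquad(t<t'\le2t).\tag{12}$$

### Step IV: Proof of Theorems 1a and 2a

We return to vectors in $\mathbb R^n$, with $V_t$ summed over coordinates. Define windows by $t_1=1$ and $t_{k+1}=t_k+\lceil t_k^\nu\rceil$. Then $t_k\asymp k^{1/(1-\nu)}$, and the sum of $\lambda_t$ over a window is $\asymp1$. By (12) and Lemma 1(ii),
$$N_k=\max_{t_k\le t\le t_{k+1}}\Big|\sum_{s=t_k}^{t-1}\eta_s\Big|\quad\text{satisfies}\quad\|N_k\|_{L^p}\lesssim t_k^{-\beta/2}\quad\text{for every }p.$$
For $\epsilon_1>0$, let $\mathcal E_k$ be the event that $N_j\le\epsilon_1$ for all $j\ge k$ and $S_t\le\epsilon_1$ for all $t\ge t_k$. Since $\beta>0$, Markov's inequality and (10) give $\mathbb P(\mathcal E_k^c)=O(t_k^{-p})$ for every $p$.

Write $\rho(x)=\operatorname{dist}(x,\Theta^*)$, let $\Pi$ be the projection onto $\Theta^*$, and fix $\epsilon>0$. Convexity and compactness provide $c_\epsilon>0$ such that
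$$\langle\nabla F(x),x-\Pi x\rangle\ge F(x)-F(\theta^*)\ge c_\epsilon\rho(x)\qquad\text{when }\rho(x)\ge\epsilon.$$
In window $j\ge k$, put $\hat\theta_t=\bar\theta_t-\sum_{s=t_j}^{t-1}\eta_s$. On $\mathcal E_k$, equation (9) becomes
$$\hat\theta_{t+1}=\hat\theta_t-\lambda_t\big(\nabla F(\hat\theta_t)+O(\epsilon_1+d_t)\big).$$
For small $\epsilon_1\le\epsilon$ and large $k$, this implies $\rho(\hat\theta_{t+1})\le\max\{2\epsilon,\rho(\hat\theta_t)-c_\epsilon\lambda_t/2\}$. Decreasing $\epsilon_1$ further, we obtain $c_\epsilon'>0$ such that
$$\rho(\bar\theta_{t_{j+1}})\le\max\{3\epsilon,\ \rho(\bar\theta_{t_j})-c_\epsilon'\}.$$
Initially $\rho(\bar\theta_{t_k})=O(t_k)$. So on $\mathcal E_k$, the bound $\rho(\bar\theta_t)\le4\epsilon$ holds permanently after $O(t_k)$ windows, that is, from a time $O(t_k^{1/(1-\nu)})$ onwards. Therefore
$$\mathbb P\big(\rho(\bar\theta_t)>4\epsilon\big)=O(t^{-p})\qquad\text{for every fixed }\epsilon\text{ and }p.\tag{13}$$
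The Borel–Cantelli lemma and $|\theta_t^i-\bar\theta_t|\lesssim d_t$ prove Theorem 1a.

For Theorem 2a, put $a_t=\mathbb E|\bar\theta_t-\theta^*|^2$. Expand the square in (9), using $\bar g_t=\nabla F(\bar\theta_t)+O(d_t+S_t)$. Near $\theta^*$, we have $\langle\nabla F(x),x-\theta^*\rangle\ge c_0|x-\theta^*|^2$. The contribution from outside that neighborhood is negligible by (13), because $|\bar\theta_t|=O(t)$. Since $d_t^2$, $\mathbb ES_t^2$ and $\lambda_t$ are all $O(t^{-\beta})$, Young's inequality gives
$$a_{t+1}\le(1-c_0\lambda_t)a_t+O(\mathbb EV_t+\lambda_tt^{-\beta}).$$
By (12), for large $k$ we get $a_{t_{k+1}}\le(1-c)a_{t_k}+O(t_k^{-\beta})$, and $a_t\le a_{t_k}+O(t_k^{-\beta})$ inside window $k$. As $t_{k+1}/t_k\to1$, it follows that $a_t=O(t^{-\beta})$. This proves Theorem 2a.

### Step V: An occupation bound

The next lemma is in the spirit of Krylov's occupation estimates for diffusions [15, Ch. 2]. We prove it directly by comparing two independent runs.

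Fix a coordinate again, and let $0<a<b$. For an integer $T$, make one of two choices:

- *stopped:* $\sigma=\inf\{t\ge T:|\bar\theta_t|>b\}$ and $\Gamma_0=b$;
- *unstopped:* $\sigma=\infty$ and $\Gamma_0=\mathbb E|\bar\theta_{2T}-\theta^*|$.

Put $\Gamma=d_T+\Gamma_0+\sum_{t=T}^{2T}\mathbb Er_t$.

**Lemma 5.** Suppose some agent is unaligned. There is an infinite set of integers $T$, depending only on $a$, $b$ and the stepsizes, such that every interval $J\subset\{a\le|x|\le b\}$ of length $\epsilon\ge d_T$ satisfies
$$\Big(\frac1T\sum_{t=T}^{2T-1}\mathbb P(\bar\theta_t\in J,\ t<\sigma)\Big)^2\lesssim\frac{\Gamma\,\epsilon\log T}{T\,d_T\,\omega_T}.\tag{14}$$
The constant may depend on $a$ and $b$, but not on $J$. If all agents are aligned and $g^*\ne0$, then (14) holds without the logarithm, for all large $T$ and every interval $J\subset\mathbb R$ of length $\epsilon\ge d_T$.

**Proof.** Abbreviate $d=d_T$ and $\omega=\omega_T$. Primes denote an independent run with independent data, and $\mathbb E_t$ now conditions on both runs. Define
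$$\tau=\min(\sigma,\sigma',2T),\qquad Y_t=\bar\theta_t-\bar\theta_t',\qquad w_t=(1+|Y_t|/d)^{-3}.$$
The increments of $Y_t$ are $O(d)$, so
$$w_t\lesssim(1+|t-s|)^3w_s\qquad(s,t\ge T).\tag{15}$$

*A weighted variance bound.* The function $h(y)=\sqrt{y^2+d^2}$ is 1-Lipschitz, and $h''(y)\ge d^{-1}(1+|y|/d)^{-3}$. Taylor's formula and (9) give
$$\mathbb E_th(Y_{t+1})\ge h(Y_t)+c\,w_tV_t/d-O(r_t+r_t').$$
Moreover, $h(Y_\tau)-h(Y_T)\le\mathbb 1_{\{\tau>T\}}|Y_\tau|$, whose expectation is $O(\Gamma)$ for either choice of $\sigma$. Summing up to $\tau$ yields
$$\mathbb E\sum_{t=T}^{\tau-1}w_tV_t/d\lesssim\Gamma.$$
Both $w_t$ and the event $\{t<\tau\}$ are known at time $t$. Hence Lemma 3 and (15) imply
$$\mathbb E\sum_{t=T}^{\tau-1}w_te_t=\mathbb E\sum_{t=T}^{\tau-1}w_t\,\mathbb E_te_t\lesssim\Gamma.\tag{16}$$
The boundedly many terms of Lemma 3 with index at least $\tau$ contribute $O(d)$.

*From variance to lattice mismatch.* Define
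$$\mu_t=\sum_i\Big(\|\bar\theta_t\|_{d_t^i}+\|v_i\bar\psi_t+\lambda_t\kappa_i\|_{d_t^i}\Big),\qquad\hat\mu_t=\mu_t+\mu_{t+1}+|\bar\theta_{t+1}-\bar\theta_t|.$$
Lemma 2(i) gives $\mu_t\lesssim\mathbb E_te_t+|y_t|+|\tilde\theta_t|$. Also, $|\bar\theta_{t+1}-\bar\theta_t|\lesssim e_t+r_t$ and $\mu_\tau\lesssim d$. Insert (8) with $k=T$. Its geometric weights absorb the polynomial factor in (15), so (16) gives
$$\mathbb E\sum_{t=T}^{\tau-1}w_t\hat\mu_t\lesssim\Gamma.\tag{17}$$

Let $k_t=\lfloor\bar\theta_t/d_t+1/2\rfloor$ and $p_{t,k}=\mathbb P(k_t=k,\ t<\sigma)$. Let $\mathcal S$ be the set of pairs $(t,k)$ with $T\le t<2T$ and $\operatorname{dist}(kd_t,J)\le d_t$. Suppose that, for $(t,k)\in\mathcal S$, we have deterministic bounds $\hat\mu_t\gtrsim\ell_{t,k}>0$ on the event $\{k_t=k\}$.

The event $\{k_t=k_t'=k,\ t<\tau\}$ has probability $p_{t,k}^2$, and $w_t\ge1/8$ on it. By (17) and the Cauchy–Schwarz inequality,
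$$\Big(\sum_{\mathcal S}p_{t,k}\Big)^2\le\Big(\sum_{\mathcal S}p_{t,k}^2\ell_{t,k}\Big)\sum_{\mathcal S}\frac1{\ell_{t,k}}\lesssim\Gamma\sum_{\mathcal S}\frac1{\ell_{t,k}}.$$
It therefore suffices to find such bounds with
$$\sum_{\mathcal S}\frac1{\ell_{t,k}}\lesssim\frac{\epsilon T\log T}{d\,\omega},\tag{18}$$
and without the logarithm in the aligned case. There are three cases.

*Case 1: all agents are aligned and $g^*\ne0$.* Since $C\kappa\ne0$, there are $i,j$ with $\kappa_i/v_i\ne\kappa_j/v_j$. For a fixed integer $M'$, both $d_t^i/v_i$ and $d_t^j/v_j$ are integer multiples of $\Delta_t=\min_l d_t^l/M'$. Since $\lambda_t/\Delta_t\to0$, the triangle inequality gives, for large $T$,
$$\mu_t\gtrsim\big\|\lambda_t(\kappa_i/v_i-\kappa_j/v_j)\big\|_{\Delta_t}\asymp\lambda_t\asymp\omega.$$
Take $\ell_{t,k}=\omega$. As $|\mathcal S|\lesssim T\epsilon/d$, we obtain (18) without the logarithm.

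In the other two cases the schedule is (P). Choose an unaligned agent $j$ with $\varsigma^j=\varsigma^*$, and put $\alpha_t=d_t/d_t^j$. For large $T$, every pair in $\mathcal S$ satisfies $1/d\lesssim|k|\le4b/d$. For fixed $k$, the point $kd_t$ moves monotonically by $\asymp1/T$ per step. The times $t$ with $(t,k)\in\mathcal S$ therefore lie in an interval containing $O(\epsilon T)$ integers. On $\{k_t=k\}$,
$$\mu_t\ge|\bar\theta_t-kd_t|+\|\bar\theta_t\|_{d_t^j}\ge\|kd_t\|_{d_t^j}\asymp\omega\,\|k\alpha_t\|_1,\tag{19}$$
where $\|\cdot\|_1$ is the distance to the nearest integer.

*Case 2: $\varsigma^*=\varsigma^1$.* Then $\alpha_t=\alpha$ is a constant irrational number. By Dirichlet's theorem, there are infinitely many reduced fractions $q'/q$ with $|\alpha-q'/q|<q^{-2}$. For each large such $q$, let $T$ be the largest integer with $8b/d_T\le q$. Then $q\asymp1/d$, and all relevant $k$ satisfy $0<|k|\le q/2$. For these $k$,
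$$\|k\alpha\|_1\ge\|kq'/q\|_1-\frac1{2q}\ge\frac12\|kq'/q\|_1.$$
Each nonzero residue modulo $q$ occurs at most twice among the $kq'$. Hence $\sum_k\|k\alpha\|_1^{-1}\lesssim q\log q$. Taking $\ell_{t,k}=\omega\|k\alpha\|_1$ gives (18).

*Case 3: $\varsigma^*>\varsigma^1$.* Put $\iota=1/(T\omega)$, which tends to zero. On $\{k_t=k\}$, the triangle inequality gives, for large $T$,
$$\hat\mu_t\ge\|kd_t\|_{d_{t+1}}=|k|(d_t-d_{t+1})\asymp1/T=\omega\iota.$$
The equality holds because $1/T=o(d)$. Together with (19), this permits $\ell_{t,k}=\omega(\|k\alpha_t\|_1+\iota)$.

For fixed $k$, the sequence $k\alpha_t$ is monotone with increments of size $\asymp\iota$. During $O(\epsilon T)$ steps it meets $O(\epsilon/\omega)$ unit intervals, since $\epsilon\ge d\gtrsim\omega$. Each unit interval contributes $O(\iota^{-1}\log T)$ to $\sum_t(\|k\alpha_t\|_1+\iota)^{-1}$. Summing over the $O(1/d)$ values of $k$ gives (18). ∎

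### Step VI: Proof of Theorems 1b, 2b and 2c

If $\beta<0$, some agent is unaligned. Suppose that convergence to $\Theta^*$ has positive probability. Since $\Theta^*$ is compact and omits the origin, there are $0<a<b$, a time $T_0$, and an event $\mathcal E$ of positive probability on which the largest absolute coordinate of $\bar\theta_t$ lies in $[a,b]$ for all $t\ge T_0$.

Apply the stopped form of Lemma 5 to every coordinate, with $J=[a,b]$ and $J=[-b,-a]$. Here $\Gamma\lesssim T\lambda_T$. Along the infinite set of $T$ in that lemma,
$$\mathbb P(\mathcal E)^2\lesssim\frac{\lambda_T\log T}{d_T\omega_T}\asymp T^\beta\log T\to0.$$
This contradiction proves Theorem 1b.

For Theorem 2b, put $L_T=\log T$ and choose a coordinate in which $\theta^*$ is nonzero. For Theorem 2c, put $L_T=1$ and choose a coordinate in which $g^*$ is nonzero. Suppose that the stated upper limit is zero. Fix $\epsilon_1>0$ and let $\epsilon^2=\epsilon_1T^{-\beta}/L_T$.

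Both $d_T$ and $\sqrt{\log T/T}$ are $o(\epsilon)$. For large $T$ and all $t\in[T,2T]$, the full vector $\bar\theta_t$ therefore satisfies $\mathbb E|\bar\theta_t-\theta^*|^2\le\epsilon^2$. Assumption 2 and (10) then give $\mathbb Er_t\lesssim\lambda_T\epsilon$. In the unstopped form of Lemma 5 we thus have $\Gamma\lesssim T\lambda_T\epsilon$, with a constant independent of $\epsilon_1$.

Take $J=[\theta^*-2\epsilon,\theta^*+2\epsilon]$ in the chosen coordinate, with $a=|\theta^*|/2$ and $b=2|\theta^*|$ in that coordinate for part b. By Chebyshev's inequality, the left side of (14) is at least $9/16$. Hence
$$1\lesssim\frac{\lambda_T\,\epsilon^2L_T}{d_T\omega_T}\asymp\epsilon_1,$$
which is false for small $\epsilon_1$. This proves Theorems 2b and 2c. ∎
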